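\documentclass[onecolumn,pre,amsmath,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A square-root persistence barrier for bounded-memory layer aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multilayer networks are often compressed before they are searched for communities. Taylor, Caceres and Mucha found that summing $L$ layers helps spectral detection of a small community when the community persists across $T\gg\sqrt L$ layers. We ask whether another aggregation method could succeed with less persistence. We allow every method that reads the layers a fixed number of times and retains $M$ bits between layers, with unlimited computation. The layers are Erd\H{o}s--R\'enyi networks with $N$ nodes and edge probability $p$, and $L$ is polynomial in $N$. The community has edge probability $\rho$ in $T$ randomly chosen layers. For fixed $p<\rho$, and for certain slowly vanishing values, we determine the order of the smallest detectable size $K^*$ outside margins $N^{\pm\varepsilon}$ around the phase boundaries. Let $K_1$ be the information-theoretic limit for one layer. If $M\ll N^2L/T^2$, then $K^*=(1+o(1))K_1$. With more memory and $T\gg\sqrt L$, summation with thresholding attains $K^*=2$. Our main result concerns $1\ll T\ll\sqrt L$. There, no method improves on $K_1$ by more than a constant factor until $M$ reaches $N^2L/T$, at which point $K^*$ drops to order $\sqrt{K_1}$. This is the memory needed to store a window of raw layers. In this sense, below square-root persistence no aggregation method does substantially better than leaving the layers unaggregated. The lower bounds use no hardness assumptions.
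\end{abstract}

\maketitle

\section{Introduction}

Temporal and multiplex data can produce networks with a great many layers \cite{Kivela,Holme}, and it is common to merge the layers before analyzing them. One may sum the adjacency matrices, threshold the sum \cite{TSSM,TCM}, weight the layers \cite{Nayar}, or sum the squared matrices \cite{LeiLin}. Each rule discards information. The loss matters especially in anomaly detection, where the object of interest is a small dense subgraph \cite{Miller} that may be present in only a few layers.

Taylor, Caceres and Mucha \cite{TCM} asked how persistent a community must be for aggregation to help. They planted a community in $T$ out of $L$ Erd\H{o}s--R\'enyi (ER) layers on $N$ nodes. After summation, a dominant eigenvector localizes onto the community once its size exceeds a limit proportional to $\sqrt{NL}/T$. Summation therefore improves on a single layer when $T\gg\sqrt L$. They also found that thresholding the sum can lower the limit exponentially in $T^2/L$, which they called super-resolution.

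These findings concern two aggregation rules and one detection method, and they leave open whether $\sqrt L$ has any wider meaning. The raw layers remain informative far below that scale, so a better rule might preserve what summation loses. To settle the matter one has to study all rules at once.

Here we treat as an aggregation method any procedure that reads the layers in order, a fixed number of times, and carries at most $M$ bits from each layer to the next. We place no limit on computation. We assume that $L$ is polynomial in $N$, that the layers containing the community are chosen at random, and that the community is a clique or is at most a constant factor denser than the background. For the phase diagram we also assume that the background density and the excess density are not polynomially small. Let $K_1$ be the smallest size that exhaustive search can detect in one layer \cite{ACV}; for fixed densities it has order $\log N$. The detectability limit $K^*$ of the best method is then as follows, where $\ll$ denotes separation by a factor $N^{\varepsilon}$ and $T,M\gg1$.
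\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\hline
Persistence & Memory & Limit $K^*$ & Attained by\\
\hline
any & $M\ll N^2L/T^2$ & $(1+o(1))K_1$ & searching each layer\\
$T\gg\sqrt L$ & $M\gg N^2L/T^2$ & $2$ & summing and thresholding\\
$T\ll\sqrt L$ & $M\ll N^2L/T$ & $\Theta(K_1)$ & searching each layer\\
$T\ll\sqrt L$ & $M\gg N^2L/T$ & $\Theta(\sqrt{K_1})$ & searching a window of raw layers\\
\hline
\end{tabular}
\end{center}
The third row is the main result. A community of size between $\sqrt{K_1}$ and $K_1$, up to constants, is detectable in the raw data. Yet it leaves no trace in the aggregate, even for an analyst who is afterwards told which nodes to examine. This remains true until the memory can hold about $L/T$ raw layers, the typical spacing between appearances of the community. Thus the scale $\sqrt L$ is a property of aggregation itself.

Earlier lower bounds for multilayer networks, such as those of \cite{LZZ}, concern the full data or conjectured limits on running time. The closest memory bounds come from streaming algorithms. For the needle problem, in which $T$ of $L$ samples are special, the required memory scales as $L/T^2$ \cite{LZ,BGLWWZ}. Garg, Hastings, Pabbaraju and Sharan \cite{GHPS} extended this scaling to planted structures in high-dimensional samples, with a further factor for the dimension; see \cite{BGMNW,DS,DH} for related communication bounds. Our first row is a bound of this type, and what it adds is the sharp constant in $K^*$. The third row exceeds that scale by a factor $T$. It cannot follow just from the undetectability of the community in one layer, since $K^*$ falls by at least a factor of two once $M\gg N^2L/T^2$. A different line of work \cite{Raz} proves that learning parities essentially requires storing samples. It has been extended to noisy samples \cite{GKLR}, to several passes \cite{LTWY}, and to one-pass Gaussian testing problems \cite{Pensia}. The bound of \cite{GKLR} is, like ours, inversely proportional to the fraction of informative samples. We do not know how to obtain the network result from those arguments.

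Our proof expands the likelihood ratio according to the number of layers in each term, which is the samplewise degree of \cite{BBHLS}. We group the high-order terms as Forbes and Kelley \cite{FK} do in their analysis of pseudorandom generators. Two further steps are needed. We show that each additional layer in a term costs a power of $N$, simultaneously for all memory states. We then handle several passes by repeating the expansion on successive blocks of layers, removing one pass each time.

Section~\ref{sec:model} defines the model. Section~\ref{sec:limits} states the theorems and proves the main lower bounds. Section~\ref{sec:windows} shows that time windows attain them, and Sec.~\ref{sec:disc} discusses the consequences.

\section{Model}\label{sec:model}

\subsection{Planted Communities with Limited Persistence}

Under the null model $Q$, the layers $\A^{(1)},\dots,\A^{(L)}$ are independent ER networks on $N$ nodes with edge probability $p$ and no self-edges. Under the planted model, we draw a set $S$ of $K\ge2$ nodes and a set $\cT$ of $T$ \emph{active} layers, uniformly and independently. In the active layers, the set $E(S)$ of node pairs inside $S$ has edge probability $\rho$ in place of $p$. This is the model of \cite{TCM} with one community and equal layer densities. Throughout, we fix constants $a,R\ge1$ and assume
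\begin{equation}\label{eq:standing}
1\le T\le L\le N^a,\qquad 0<p<\rho\le1,\qquad\text{and either }\rho=1\text{ or }\rho\le Rp .
\end{equation}
The parameters may depend on $N$, and $N\to\infty$. With natural logarithms, we set
\[
\delta=\frac TL,\qquad b=\frac\rho p,\qquad
D=\rho\log\frac\rho p+(1-\rho)\log\frac{1-\rho}{1-p},\qquad K_1=\frac{2\log N}{D}.
\]

The likelihood ratio $\lambda_e$ of a pair $e$ in a given layer equals $\rho/p$ if the edge is present and $(1-\rho)/(1-p)$ otherwise. The variable $z_e=\lambda_e-1$ has mean zero under $Q$, and $|z_e|\le b$. For a set $F$ of pairs, write $\Lambda_F=\prod_{e\in F}\lambda_e$ and $z_F=\prod_{e\in F}z_e$. A superscript $(l)$ specifies the layer, and $\Lambda_S$ abbreviates $\Lambda_{E(S)}$.

We will use the bound
\begin{equation}\label{eq:psi}
\psi(t):=\log\E_Q\lambda_e^{1+t}\le tD\,(1+tR^{1+t}),\qquad t>0 .
\end{equation}
If $\rho=1$, then $\psi(t)=tD$. Otherwise $\lambda=\lambda_e$ lies in $(0,R]$, where
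$\lambda\log^2\lambda\le(\lambda-1)^2\le2R(\lambda\log\lambda-\lambda+1)$. Hence
\begin{equation}\label{eq:var}
\E_Q[\lambda\log^2\lambda]\le2RD\qquad(\rho<1),
\end{equation}
and Eq.~\eqref{eq:psi} follows from $\lambda^t\le1+t\log\lambda+\frac12t^2R^t\log^2\lambda$.

\subsection{General Layer-Aggregation Methods}\label{sec:agg}

An \emph{$(M,r)$-aggregator} reads layers $1,\dots,L$ in order, $r$ times, and maintains a state in $\{0,1\}^M$. Each new state is an arbitrary function of the old state, the entire current layer, and the current position in the computation. The aggregator may know all parameters, but not $S$ or $\cT$. We take it to be deterministic; our lower bounds extend to randomized aggregators by averaging over the random seed.

Summation, with or without thresholding, has $r=1$ and $M=O(N^2\log N)$. The same holds for sums of squared adjacency matrices and for weighted sums with $O(\log N)$-bit entries. Keeping $B$ time windows multiplies $M$ by $B$. Motif counts, sketches, and rules that select layers adaptively are also included.

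The \emph{detectability limit} $K^*$ is the least $K\ge2$ for which the final state of some $(M,r)$-aggregator distinguishes the two models, with the two error probabilities summing to at most $1/2$.

Our lower bounds control a stronger quantity. The \emph{visibility} $\cV$ of an aggregator is the total variation distance between two laws of the pair $(S,\text{final state})$: its law in the planted model, and its law when the layers follow $Q$ and $S$ is independent of them. Any test based on the final state has total error at least $1-\cV$, even if the test is given $S$. Any $K$ nodes chosen using the final state intersect $S$ with probability at most $\cV+K^2/N$.

We need the following standard \emph{product property}. Divide the layers into intervals, and record the state each time the aggregator finishes an interval, up to some fixed moment. The event that this record equals a given list is an intersection of events, one for each interval, each depending only on the layers of that interval. Indeed, each interval must carry its listed incoming states to its listed outgoing states.

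\section{Detectability of Small Communities under Arbitrary Aggregation}\label{sec:limits}

\subsection{Detectability Limits}

\begin{theorem}[Phase diagram]\label{thm:phase}
Fix $\varepsilon\in(0,1)$ and $r\ge1$. Assume Eq.~\eqref{eq:standing}, $\min(p,\rho-p)\ge N^{-o(1)}$, and $T,M\ge N^\varepsilon$.
\begin{enumerate}
\item[(i)] If $M\le N^{2-\varepsilon}L/T^2$, then $K^*=(1+o(1))K_1$.
\item[(ii)] If $T\ge N^\varepsilon\sqrt L$ and $M\ge N^{2+\varepsilon}L/T^2$, then $K^*=2$ for large $N$.
\item[(iii)] If $T\le N^{-\varepsilon}\sqrt L$ and $M\le N^{2-\varepsilon}L/T$, then $K^*=\Theta(K_1)$. If in addition $M\ge N^{2+\varepsilon}L/T^2$, then $K^*\le(\frac12+o(1))K_1$.
\item[(iv)] If $T\le N^{-\varepsilon}\sqrt L$ and $M\ge N^{2+\varepsilon}L/T$, then $K^*=\Theta(\sqrt{K_1})$. The same order holds with unlimited memory.
\end{enumerate}
The implied constants depend only on $\varepsilon,r,a,R$. All upper bounds use one pass.
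\end{theorem}

The density assumptions hold for every fixed $0<p<\rho\le1$. Since $2(\rho-p)^2\le D\le\log b$, they imply that $K_1\to\infty$ and $K_1,b=N^{o(1)}$. For example, take cliques with $p=1/2$, $L=N^3$ and $T=N$, so that the data occupy order $N^5$ bits. The limit is $(2+o(1))\log_2N$ up to about $N^3$ bits of memory. It keeps order $\log N$ up to about $N^4$ bits, and it has order $\sqrt{\log N}$ thereafter.

The lower bounds in (iii) and (i) follow from the next two theorems, respectively.

\begin{theorem}[Persistence barrier]\label{thm:barrier}
For every $\varepsilon\in(0,1)$ and $r\ge1$ there is $c=c(\varepsilon,r,a,R)>0$ such that the following holds for large $N$. Assume Eq.~\eqref{eq:standing} and
\[
T\le N^{-\varepsilon}\sqrt L,\qquad M\le N^{2-\varepsilon}L/T,\qquad KD\le c\log N,\qquad K,b\le N^c .
\]
Then every $(M,r)$-aggregator has $\cV\le N^{-\varepsilon/5}$.
\end{theorem}

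\begin{theorem}[Sharp limit at low memory]\label{thm:sharp}
Fix $\eta\in(0,1]$. Assume Eq.~\eqref{eq:standing}, $K,b=N^{o(1)}$ and $KD\le(2-\eta)\log N$. Then every $(M,r)$-aggregator with $M\ge1$ has
$\cV^2\le N^{-2+o(1)}\,rMT^2/L$.
\end{theorem}

In the rest of this section we assume $K,b=N^{o(1)}$; Sec.~\ref{sec:barrier} explains why this suffices for Theorem~\ref{thm:barrier}. A quantity is \emph{negligible} if it is eventually smaller than every negative power of $N$. All estimates are uniform once the quantities described as fixed have been chosen, and $C$ denotes a constant depending only on those quantities.

\subsection{Likelihood Ratios for a Few Layers}

For a node set $U$ with $|U|\le K$, let $\E_U$ denote the average over all $K$-sets $S\supseteq U$. We write $\E_S$ for the average over all $K$-sets. For $B$ disjoint from $U$,
\begin{equation}\label{eq:incl}
\E_U\one\{B\subseteq S\}\le(K/N)^{|B|}.
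\end{equation}
A \emph{weight of order $h$} is a function of node sets of the form
\[
w(S)=\prod_{i=1}^h\Lambda^{(l_i)}_{E(S)\cap F_i},
\]
where $l_1,\dots,l_h$ are distinct layers and $F_1,\dots,F_h$ are deterministic sets of pairs. It is the likelihood ratio for planting parts of $S$ in $h$ known layers. Its average over $S$ is rarely large, even when a few nodes of $S$ are known.

\begin{lemma}\label{lem:flat}
Fix $h,u\ge0$, $\gamma>0$ and $\eta\in(0,1]$, and suppose $hKD\le(2-\eta)\log N$. Let $w$ be a weight of order $h$, let $|U|\le u$, and put $V=\E_Uw(S)$. Then $\E_Q[V\one\{V>N^\gamma\}]$ is negligible.
\end{lemma}

In particular, $V\le N^\gamma$ except with negligible probability, and the integral of $V$ over any event of negligible probability is negligible.

\begin{proof}
Put $y_k=N^{\gamma/2+(1-\eta/4)k}$. Call $S$ \emph{good} if $w(B)\le y_{|B\setminus U|}$ whenever $U\subseteq B\subseteq S$. Write $V=V_g+V_b$ for the contributions of good and other sets.

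By Eq.~\eqref{eq:psi}, we can fix $t>0$ so that $hK\psi(t)/2\le t(1-\eta/3)\log N$. If $U\subseteq B\subseteq S$ and $|B\setminus U|=k$, then $B$ contains at most $(k+u)K/2$ pairs, so
\[
\E_Q[w(S)\one\{w(B)>y_k\}]\le y_k^{-t}\,\E_Qw(B)^{1+t}\le N^{tu-t\eta k/12}.
\]
For given $S$ there are at most $K^k=N^{o(k)}$ such sets $B$. For any fixed $k_0$, the event $w(B)>y_k$ is impossible when $k<k_0$ and $N$ is large, because $w(B)\le b^{h(k_0+u)^2}=N^{o(1)}$. Summing over $k\ge k_0$, with $k_0$ arbitrarily large, shows that $\E_QV_b$ is negligible.

Next fix an integer $q$ and expand $V_g^q$ as an average over independent sets $S_1,\dots,S_q$. Let $B=S_q\cap(U\cup S_1\cup\dots\cup S_{q-1})$. If $S_q$ is good, the factors of $w(S_q)$ inside $B$ have product at most $y_{|B\setminus U|}$. Its other factors have mean one and are independent of all pairs inside $S_1,\dots,S_{q-1}$. By Eq.~\eqref{eq:incl}, the average of $y_{|B\setminus U|}$ over $S_q$ is at most
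\[
N^{\gamma/2}\big(1+N^{1-\eta/4}K/N\big)^{qK}\le2N^{\gamma/2}.
\]
Removing the sets one at a time gives $\E_QV_g^q\le(2N^{\gamma/2})^q$. Finally,
\[
V\one\{V>N^\gamma\}\le2V_b+2V_g^q\,(N^\gamma/2)^{1-q},
\]
and $q$ is arbitrary.
\end{proof}

\subsection{Aggregation below Square-Root Persistence}\label{sec:barrier}

We now prove Theorem~\ref{thm:barrier}. It suffices to show that $\cV=O(N^{-\varepsilon/4})$ along every sequence of parameters with
\begin{equation}\label{eq:regime}
\delta\sqrt L\le N^{-\varepsilon},\qquad\delta M\le N^{2-\varepsilon},\qquad KD=o(\log N),\qquad K,b=N^{o(1)} .
\end{equation}
Indeed, if the theorem failed, counterexamples for $c=1,\frac12,\frac13,\dots$ with increasing $N$ would form such a sequence.

\subsubsection{Concentration for High-Order Subgraph Statistics}

Fix an order on the node pairs. For a set $\alpha$ of pairs, let $v(\alpha)$ be the number of nodes they touch, and let $F(\alpha)$ be the set of pairs that precede all of $\alpha$. The following lemma is the source of the factor $N^2$ in the memory threshold. Its proof iterates a Gaussian linearization familiar from the Hanson--Wright inequality \cite{RV}.

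\begin{lemma}\label{lem:chaos}
Fix $d\ge1$, consider one layer under $Q$, and put $x_e=z_e/b$. For each set $\alpha$ of $d$ pairs, let $g_\alpha$ be a function of the entries in $F(\alpha)$ with $|g_\alpha|\le N^{-v(\alpha)}$. Let $f=\sum_\alpha g_\alpha x_\alpha$, where $x_\alpha=\prod_{e\in\alpha}x_e$. There are $c_d,C_d>0$ such that
\[
\E_Q\exp(\pm c_dN^2f)\le\exp\big(C_dN^{4-\sqrt{2d}}\big).
\]
\end{lemma}

\begin{proof}
Suppose each $y_e$ depends only on entries before $e$. Since $|x_e|\le1$, successive use of Hoeffding's lemma gives $\E\exp(2\sum x_ey_e-2\sum y_e^2)\le1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mart}
\E\exp\Big(\sum_ex_ey_e\Big)\le\Big[\E\exp\Big(2\sum_ey_e^2\Big)\Big]^{1/2}\le\E\exp\Big(2\sum_ey_e^2\Big).
\end{equation}

For a set $\beta$ of $k$ pairs, $1\le k\le d$, let $f_\beta=\sum g_\alpha x_{\alpha\setminus\beta}$, summed over the $\alpha$ whose last $k$ pairs form $\beta$. Then $f_\beta$ depends only on the entries in $F(\beta)$, and
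\[
f=\sum_ex_ef_{\{e\}},\qquad f_\beta=\sum_{e\in F(\beta)}x_ef_{\beta\cup\{e\}}\quad(k<d).
\]
At most $CN^i$ sets $\alpha\supseteq\beta$ touch exactly $i$ additional nodes, so $|f_\beta|\le CN^{-v(\beta)}$. Put $\Omega_k=\sum_{|\beta|=k}f_\beta^2$. Equation~\eqref{eq:mart} gives $\E e^{tf}\le\E\exp(2t^2\Omega_1)$.

For $1\le k<d$, let $\mathbf B$ be the matrix with entries $B_{e\beta}=f_{\beta\cup\{e\}}\one\{e\in F(\beta)\}$, where $|\beta|=k$. Its squared Frobenius norm is $\Omega_{k+1}$. The same count of additional nodes bounds its absolute row sums by $CN^{-2}$ and its absolute column sums by $CN^{-v(\beta)}\le CN^{-2}$. Hence its singular values $\sigma_i$ are at most $CN^{-2}$. Let $\xi$ be an independent standard Gaussian vector. Applying Eq.~\eqref{eq:mart} for each fixed $\xi$, we get
\[
\E e^{s\Omega_k}=\E\exp\Big(\sqrt{2s}\sum_\beta\xi_\beta f_\beta\Big)
\le\E e^{4s\|\mathbf B\xi\|^2}
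=\E\prod_i(1-8s\sigma_i^2)^{-1/2}\le\E e^{8s\Omega_{k+1}},
\]
provided that $s\ge0$ and $8s(CN^{-2})^2\le1/2$. For $t=\pm c_dN^2$ with $c_d$ small, we may iterate to obtain $\E e^{tf}\le\E\exp(8^dt^2\Omega_d)$. Any $d$ pairs touch at least $\sqrt{2d}$ nodes, so $\Omega_d\le\sum_\alpha N^{-2v(\alpha)}\le CN^{-\sqrt{2d}}$.
\end{proof}

\subsubsection{Decay with the Number of Layers}

For a set $I$ of layers, define
\[
W_I^{[i]}(S)=\sum_{J\subseteq I,\ |J|=i}\ \prod_{l\in J}\delta\big(\Lambda_S^{(l)}-1\big),\qquad W_I=W_I^{[1]} .
\]
The triangle inequality gives only $\E_Q|W_I(S)|\le2T$. Nevertheless, when tested against $2^{O(M)}$ functions of $S$, each factor $W_I$ acts as if its size were at most $N^{-\varepsilon/2}$.

\begin{lemma}\label{lem:decay}
Assume Eq.~\eqref{eq:regime}, and fix $j,h,u\ge0$ and $C_0$. Let $I_1,\dots,I_j$ be disjoint sets of layers, let $w$ be a weight of order $h$ that uses none of these layers, and let $|U|\le u$. Let $\{\phi_m\}$ be at most $2^{C_0M}$ functions of $S$ with values in $[-1,1]$. They may also depend on the layers outside $I_1\cup\dots\cup I_j$. Then, except with negligible probability under $Q$,
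\[
\Gamma:=\max_m\big|\E_U[\phi_m\,w\,W_{I_1}\cdots W_{I_j}]\big|\le\Delta_j:=N^{\varepsilon/4-j\varepsilon/2}.
\]
Moreover, $\E_Q\Gamma\le2\Delta_j$ for large $N$.
\end{lemma}

\begin{proof}
We prove the probability bound by induction on $j$, for all $h$ and $u$ together. For $j=0$ it follows from Lemma~\ref{lem:flat}.

Let $j\ge1$, and fix $d$ with $\sqrt{2d}\ge a+5$. Order the pairs so that those touching $U$ come first, and let $E'$ be the set of remaining pairs. In the expansion $\Lambda_S=\sum_{\beta\subseteq E(S)}z_\beta$, group the terms having at least $d$ pairs in $E'$ according to their last $d$ pairs. This gives
\begin{equation}\label{eq:split}
\Lambda_S-1=Y_S+\sum_{\substack{\alpha\subseteq E(S)\cap E'\\|\alpha|=d}}z_\alpha\,\Lambda_{E(S)\cap F(\alpha)},
\qquad
Y_S=\Lambda_{E(S)\setminus E'}\sum_{\substack{\beta\subseteq E(S)\cap E'\\|\beta|<d}}z_\beta\ -\ 1 .
\end{equation}
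We insert Eq.~\eqref{eq:split} into $W_{I_j}$ and treat its two parts separately. Write $\Phi_m=\phi_mwW_{I_1}\cdots W_{I_{j-1}}$.

\emph{The low-order part.} This step uses $\delta\sqrt L\le N^{-\varepsilon}$. For each $S\supseteq U$, the variable $Y_S$ has mean zero. At most $uK$ pairs of $S$ touch $U$, so for each fixed $q\ge2$, Eq.~\eqref{eq:psi} gives
\[
\|Y_S\|_{L^q(Q)}\le1+e^{uK\psi(q-1)/q}(bK^2)^d=N^{o(1)}.
\]
Put $X(S)=\delta\sum_{l\in I_j}Y_S^{(l)}$. The Marcinkiewicz--Zygmund inequality bounds the $L^q$ norm of a sum of $n$ independent centered variables by $C_q\sqrt n$ times their largest $L^q$ norm. Hence $\|X(S)\|_{L^q(Q)}\le N^{-\varepsilon+o(1)}$.

Write $X=X'+X''$, where $X'=X\one\{|X|\le N^{-3\varepsilon/4}\}$. Since $q$ is arbitrary, $\E_Q|X''(S)|$ is negligible. By independence of the layers,
\[
\E_Q\max_m|\E_U[\Phi_mX'']|\le(2T)^{j-1}\max_S\E_Q|X''(S)|,
\]
which is also negligible. The functions $N^{3\varepsilon/4}\phi_mX'$ take values in $[-1,1]$ and do not depend on the layers in $I_1,\dots,I_{j-1}$, so the induction hypothesis applies to them. Together with Markov's inequality, this shows that, except with negligible probability,
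\begin{equation}\label{eq:low}
\max_m|\E_U[\Phi_mX]|\le2N^{-3\varepsilon/4}\Delta_{j-1}.
\end{equation}

\emph{The high-order part.} This step uses $\delta M\le N^{2-\varepsilon}$. The remaining contribution to $\E_U[\Phi_mW_{I_j}]$ is
\[
Z_m=\delta\sum_{l\in I_j}\ \sum_{\substack{\alpha\subseteq E'\\|\alpha|=d}}z_\alpha^{(l)}g_{m,l,\alpha},
\qquad
g_{m,l,\alpha}=\E_U\big[\one\{\alpha\subseteq E(S)\}\,\Phi_m\,\Lambda^{(l)}_{E(S)\cap F(\alpha)}\big].
\]
The coefficient $g_{m,l,\alpha}$ depends only on the layers outside $I_j$ and on the entries of layer $l$ in $F(\alpha)$. It also has the form covered by the induction hypothesis: add the nodes of $\alpha$ to $U$, and replace $w$ by $w\Lambda^{(l)}_{E(S)\cap F(\alpha)}$, a weight of order $h+1$. (If the enlarged set has more than $K$ nodes, the coefficient is zero.) By Eq.~\eqref{eq:incl} and a union bound over the polynomially many choices of $(l,\alpha)$, except with negligible probability,
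\begin{equation}\label{eq:coef}
|g_{m,l,\alpha}|\le(K/N)^{v(\alpha)}\Delta_{j-1}\qquad\text{for all }m,l,\alpha .
\end{equation}

Clip each coefficient to the interval allowed by Eq.~\eqref{eq:coef}, in the spirit of the martingale truncation of Kim and Vu \cite{KV}. Clipping does not enlarge the set of entries on which a coefficient depends, and it changes no $Z_m$ when Eq.~\eqref{eq:coef} holds. Now condition on the layers outside $I_j$. The clipped version of $Z_m$ equals
\[
\delta\,(bK^2)^d\Delta_{j-1}\sum_{l\in I_j}f_{m,l},
\]
where, for each $m$, the $f_{m,l}$ are independent and satisfy the hypotheses of Lemma~\ref{lem:chaos}. Our choice of $d$ gives $\E\exp(\pm c_dN^2\sum_lf_{m,l})\le e^{C_d/N}\le2$. Thus $|\sum_lf_{m,l}|$ exceeds $y/(c_dN^2)$ with probability at most $4e^{-y}$. Take $y=C_0M+\log^2N$ and a union bound over $m$. Except with negligible probability,
\begin{equation}\label{eq:high}
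\max_m|Z_m|\le\delta\,(bK^2)^d\Delta_{j-1}\frac{C_0M+\log^2N}{c_dN^2}\le N^{-\varepsilon+o(1)}\Delta_{j-1}.
\end{equation}
Equations~\eqref{eq:low} and \eqref{eq:high} complete the induction.

For the expectation, use $|\Lambda_S-1|\le1+\Lambda_S$. This bounds $\Gamma$ by a nonnegative combination of variables $V$ as in Lemma~\ref{lem:flat}, with coefficients summing to at most $(2T)^j$. The event $\Gamma>\Delta_j$ therefore contributes a negligible amount to $\E_Q\Gamma$.
\end{proof}

Assign each layer of a set $I$ independently and uniformly to one of $i\ge1$ classes $I_1,\dots,I_i$. The average of $W_{I_1}\cdots W_{I_i}$ over this assignment is $(i!/i^i)W_I^{[i]}$. Consequently, let $\mathcal W$ be a product of factors $W_I^{[i]}$ over disjoint sets of layers, with the $i$'s summing to a fixed $j$. Let $w$ be a weight of fixed order on other layers, and let $\Pi$ be \emph{any} function of all the layers with at most $2^{C_0M}$ values. For every $\phi$ with $|\phi|\le1$, Lemma~\ref{lem:decay} gives
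\begin{equation}\label{eq:key}
\big|\E_S\E_Q[\phi(S,\Pi)\,w\,\mathcal W]\big|\le\E_Q\max_\pi\big|\E_S[\phi(S,\pi)\,w\,\mathcal W]\big|\le C\Delta_j .
\end{equation}

\subsubsection{Removing the Passes One at a Time}

Equation~\eqref{eq:key} controls terms involving a bounded number of layers, whereas the full likelihood ratio has terms involving up to $T$. We now use the sequential nature of the aggregator to dispose of these.

For $n\le\min(\tau,T)$, define the likelihood ratio of the layers after $\tau$ by
\[
\mathcal L_{\tau,n}(S)=\E_{\cT}\Big[\prod_{l\in\cT,\ l>\tau}\Lambda_S^{(l)}\ \Big|\ \{1,\dots,n\}\subseteq\cT\Big].
\]
It is nonnegative and has mean one under $Q$. By symmetry, conditioning on any other $n$ of the first $\tau$ layers gives the same function. Fix $j\ge1$ and expand the product in the variables $\Lambda_S^{(l)}-1$. As in \cite{FK}, group the terms with at least $j$ factors by the position $\sigma$ of their $j$th factor. This yields
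\begin{equation}\label{eq:FK}
\mathcal L_{\tau,n}=\sum_{i=0}^{j-1}\kappa_iW^{[i]}_{(\tau,L]}
+\kappa_j\sum_{\sigma=\tau+j}^L\Big(W^{[j-1]}_{(\tau,\sigma)}W_{\{\sigma\}}\Big)\mathcal L_{\sigma,n+j}.
\end{equation}
Here $\kappa_i\delta^i$ is the probability that $i$ specified layers are active, given that $n$ other specified layers are active. Thus $\kappa_0=1$ and $0\le\kappa_i\le1$. The last sum is absent if $n+j>T$.

Choose constants $j_1,\dots,j_r$ successively so that
\begin{equation}\label{eq:jk}
\varepsilon j_k/2\ge a(k+n_{k-1})+2,\qquad\text{where } n_k=j_1+\dots+j_k,\quad n_0=0 .
\end{equation}
Given $0\le k\le r$ and cuts $0=\tau_0<\tau_1<\dots<\tau_k\le L$, call $(\tau_{i-1},\tau_i]$ the $i$th \emph{block} and $(\tau_k,L]$ the \emph{tail}. Put
\[
G_i=W^{[j_i-1]}_{(\tau_{i-1},\tau_i)}W_{\{\tau_i\}} .
\]
Let $\overline G_i$ be obtained from $G_i$ by replacing every $\Lambda_S^{(l)}-1$ with $\Lambda_S^{(l)}+1$. Then $|G_i|\le\overline G_i$. Also, $\overline G_i$ is a nonnegative combination of weights of order at most $j_i$ on block $i$, with coefficients summing to at most $(2T)^{j_i}$. Set
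\[
\Psi_0=1,\qquad\Psi_k=\overline G_1\cdots\overline G_{k-1}G_k .
\]

Let $\Pi_k$ record the states at the ends of the blocks and of the tail, from the start until pass $r-k+1$ has read layer $\tau_k$. For $k=0$, this means the states at the ends of all $r$ passes. Each record has at most $2^{r(r+1)M}$ values. For $1\le k\le r$, define
\[
\Xi_k=\max_{\text{cuts}}\ \max_{|\phi|\le1}\big|\E_S\E_Q[\phi(S,\Pi_k)\,\Psi_k\,\mathcal L_{\tau_k,n_k}]\big|,
\]
with $\Xi_k=0$ if $n_k>T$.

\begin{lemma}\label{lem:pass}
Let $0\le k<r$ and $n_{k+1}\le T$. For any cuts $\tau_1<\dots<\tau_{k+1}$ and any $|\phi|\le1$,
\[
\big|\E_S\E_Q[\phi(S,\Pi_k)\,\Psi_k\,G_{k+1}\,\mathcal L_{\tau_{k+1},n_{k+1}}]\big|\le\Xi_{k+1}.
\]
\end{lemma}

\begin{proof}
The record $\Pi_{k+1}$ ends when pass $r-k$ has read layer $\tau_{k+1}$. From then until $\Pi_k$ ends, the aggregator reads $(\tau_{k+1},L]$ and then $(0,\tau_k]$. It does not return to block $k+1$. Hence, on the event $\Pi_{k+1}=\pi$, we can replace $\phi(S,\Pi_k)$ by a function $\phi_\pi$ of $S$ and the layers outside that block, with $|\phi_\pi|\le1$.

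By the product property, the event $\Pi_{k+1}=\pi$ equals $\mathcal A_\pi\cap\mathcal B_\pi$, where $\mathcal A_\pi$ depends only on block $k+1$ and $\mathcal B_\pi$ only on the other layers. Abbreviate $\mathcal L=\mathcal L_{\tau_{k+1},n_{k+1}}$. By independence, the quantity to be bounded is
\[
\Big|\E_S\sum_\pi\E_Q[G_{k+1}\one_{\mathcal A_\pi}]\;\E_Q[\phi_\pi\Psi_k\mathcal L\one_{\mathcal B_\pi}]\Big|
\le\E_S\sum_\pi\big|\E_Q[G_{k+1}\one_{\mathcal A_\pi}]\big|\;\E_Q[\overline G_1\cdots\overline G_k\mathcal L\one_{\mathcal B_\pi}].
\]
The right side equals $\E_S\E_Q[\phi'(S,\Pi_{k+1})\Psi_{k+1}\mathcal L]$, where $\phi'(S,\pi)$ is the sign of $\E_Q[G_{k+1}\one_{\mathcal A_\pi}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
The record $\Pi_0$ contains the final state, so
\[
2\cV\le\max_{|\phi|\le1}\E_S\E_Q[\phi(S,\Pi_0)(\mathcal L_{0,0}-1)].
\]
Apply Eq.~\eqref{eq:FK} with $j=j_1$. The constant term cancels. Equation~\eqref{eq:key} bounds the other terms of the first sum, and Lemma~\ref{lem:pass} bounds those of the second. Therefore
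\[
2\cV\le C\Delta_1+L\,\Xi_1 .
\]
For $1\le k<r$, apply Eq.~\eqref{eq:FK} with $j=j_{k+1}$ to the factor $\mathcal L_{\tau_k,n_k}$ in $\Xi_k$. In each term of the first sum, expand $\overline G_1\cdots\overline G_{k-1}$ into weights and use Eq.~\eqref{eq:key} with $\mathcal W=G_kW^{[i]}_{(\tau_k,L]}$. For the second sum, use Lemma~\ref{lem:pass}. This gives
\[
\Xi_k\le C(2T)^{n_{k-1}}\Delta_{j_k}+L\,\Xi_{k+1}.
\]
For $k=r$, the record $\Pi_r$ ends before the tail is ever read. The factor $\mathcal L_{\tau_r,n_r}$ then integrates to one, and Eq.~\eqref{eq:key} gives $\Xi_r\le C(2T)^{n_{r-1}}\Delta_{j_r}$. Combining these bounds with Eq.~\eqref{eq:jk} and $T\le L\le N^a$, we conclude that
\[
2\cV\le CN^{-\varepsilon/4}+C\sum_{k=1}^rN^{a(k+n_{k-1})}\Delta_{j_k}=O(N^{-\varepsilon/4}).\qedhere
\]
\end{proof}

\subsection{The Sharp Limit at Low Memory}

To prove Theorem~\ref{thm:sharp}, we combine Lemma~\ref{lem:flat} with two known devices. These are a Hellinger inequality of Jayram \cite{Jayram}, used for distributed estimation in \cite{BGMNW}, and the isolation of special samples in random intervals, as in \cite{LZ}. Let $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Total variation distance is at most $H$, while $H^2$ is jointly convex and is at most the Kullback--Leibler divergence. We write $\mathcal I$ for mutual information under $Q$.

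\begin{lemma}\label{lem:one}
Assume the hypotheses of Theorem~\ref{thm:sharp}. Let $\Pi$ be any function of the layers. Let $\nu$ be its law under $Q$, and let $\nu_{S,l}$ be its law when $S$ is planted in layer $l$ alone. Then
\[
\E_SH^2(\nu_{S,l},\nu)\le N^{-2+o(1)}\,\mathcal I(\A^{(l)};\Pi)+\text{a negligible term}.
\]
\end{lemma}

\begin{proof}
Order the pairs of layer $l$ and fix a pair $e$. Condition on the entries before $e$. Let $\theta_t$ be the law of $\Pi$ when $e$ is present with probability $t$ and all remaining entries follow $Q$. Put
\[
\iota_e=p\,\mathrm{KL}(\theta_1\|\theta_p)+(1-p)\,\mathrm{KL}(\theta_0\|\theta_p).
\]
This is the conditional information between entry $e$ and $\Pi$. Thus $\iota_e\le1$, and $\sum_e\E_Q\iota_e=\mathcal I(\A^{(l)};\Pi)$ by the chain rule. Convexity gives $H^2(\theta_\rho,\theta_p)\le b\,\iota_e$.

Now plant the pairs of $S$ one at a time, in order. By convexity, the step that plants $e$ has squared Hellinger length at most $b\,\E_Q[\iota_e\Lambda^{(l)}_{E(S)\cap F(\{e\})}]$. There are fewer than $K^2$ steps. The triangle inequality, Cauchy--Schwarz and Eq.~\eqref{eq:incl} give
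\[
\E_SH^2(\nu_{S,l},\nu)\le bK^2\Big(\frac KN\Big)^2\sum_e\E_Q[\iota_eV_e],
\qquad V_e=\E_{U}\Lambda^{(l)}_{E(S)\cap F(\{e\})},
\]
where $U$ consists of the two nodes of $e$. For every fixed $\gamma>0$, Lemma~\ref{lem:flat} bounds $\E_Q[\iota_eV_e]$ by $N^\gamma\E_Q\iota_e$ plus a negligible term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Bisect $\{1,\dots,L\}$ repeatedly, as evenly as possible, stopping at each interval that contains at most one active layer. Call a final interval \emph{occupied} if it contains one. If $T\ge2$, an occupied interval $I$ and its sibling $I'$ both contain active layers, which has probability at most $\delta^2|I||I'|$. Summing over the bisection tree gives
\begin{equation}\label{eq:tree}
\E\sum_{I\text{ occupied}}\frac1{|I|}\le\frac{T^2}L\,(1+\log_2L).
\end{equation}
This also holds for $T=1$, when the sum is $1/L$.

Condition on the final intervals and on which are occupied. The active layers are then independent and uniform in their intervals. Let $\Pi$ record the states at the ends of all final intervals in all passes. Given the layers outside an interval $I$, this record is determined by the $r$ states at the end of $I$. Since the layers are independent under $Q$,
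\begin{equation}\label{eq:info}
\sum_{l\in I}\mathcal I(\A^{(l)};\Pi)\le\mathcal I\big((\A^{(l)})_{l\in I};\Pi\,\big|\,(\A^{(l)})_{l\notin I}\big)\le rM .
\end{equation}

Fix $S$. For a set $J$ of occupied intervals, let $\mu_J$ be the law of $\Pi$ when only those intervals receive their active layer. Jayram's inequality states that
\begin{equation}\label{eq:jay}
H^2(\mu_{\rm all},\mu_\emptyset)\le4\sum_{I\text{ occupied}}H^2(\mu_{\{I\}},\mu_\emptyset).
\end{equation}
We recall the argument. For disjoint $J,J'$, the product property gives $\mu_J\mu_{J'}=\mu_{J\cup J'}\mu_\emptyset$ pointwise, so $H(\mu_J,\mu_{J'})=H(\mu_{J\cup J'},\mu_\emptyset)$. Since $H$ is a Euclidean distance, any $n$ disjoint sets satisfy
\[
\sum_{i<i'}H^2(\mu_{J_i},\mu_{J_{i'}})\le n\sum_iH^2(\mu_{J_i},\mu_\emptyset).
\]
For even $n$, merging the sets along a random perfect matching therefore multiplies $\sum_iH^2(\mu_{J_i},\mu_\emptyset)$ by at most $n/(n-1)$ on average. Start with the singletons, padded with empty sets to a power of two, and use $\prod_{k\ge1}(1-2^{-k})^{-1}<4$.

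Finally, $\mu_{\{I\}}$ is the average of $\nu_{S,l}$ over $l\in I$. Lemma~\ref{lem:one} and Eq.~\eqref{eq:info} give $\E_SH^2(\mu_{\{I\}},\mu_\emptyset)\le N^{-2+o(1)}rM/|I|$; the negligible term is absorbed because $|I|\le N^a$. By convexity and data processing, $\cV^2$ is at most the average of $H^2(\mu_{\rm all},\mu_\emptyset)$ over $S$ and the intervals. Equations~\eqref{eq:tree} and \eqref{eq:jay} finish the proof.
\end{proof}

\section{Attaining the Limits with Time Windows}\label{sec:windows}

We complete the proof of Theorem~\ref{thm:phase}, under its hypotheses. It remains to prove the upper bounds and the lower bound in (iv).

\subsection{Windows of Raw Layers}

Divide the layers into consecutive windows of length $B$, and keep the current window in memory. Report a community if some $K$-set $S'$ and some set $J$ of $j$ layers in one window satisfy
\[
\prod_{l\in J}\Lambda^{(l)}_{S'}\ge N^{K+1}L^j .
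\]
Under $Q$ each product has mean one, so the probability of a false report is at most $1/N$. For the true set $S$ and $j$ active layers, the logarithm of the product has mean $\mu=j\binom K2D$. Its variance is zero if $\rho=1$, and is at most $2R\mu$ otherwise by Eq.~\eqref{eq:var}. Suppose that some window contains $j$ active layers. By Chebyshev's inequality, the test then succeeds with probability $1-o(1)$ if, for some fixed $\eta>0$,
\begin{equation}\label{eq:scan}
j\binom K2D\ge(1+\eta)(K+1+aj)\log N .
\end{equation}

With $B=j=1$, only a one-bit flag is retained, and Eq.~\eqref{eq:scan} holds for $K=\lceil(1+2\eta)K_1\rceil$. This proves the upper bound in (i) and the first upper bound in (iii).

Otherwise take $B=\min(L,\lfloor M/N^2\rfloor)$. For the second bound in (iii), we have $B\ge2$ and $BT^2/L\to\infty$. Draw the active layers one at a time. Since at most one window is short, they all fall in different windows with probability at most
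\[
\exp\Big(-\sum_{i=1}^{T-1}\frac{(i-1)(B-1)}L\Big)=o(1).
\]
We may therefore use $j=2$, and Eq.~\eqref{eq:scan} holds for $K=\lceil(\frac12+\eta)K_1\rceil$.

In case (iv), the number of active layers in the first window is hypergeometric with mean $\delta B\ge N^\varepsilon/2$. It exceeds $N^\varepsilon/4$ with probability $1-o(1)$. We may therefore use $j=K=\lceil C\sqrt{K_1}\rceil$, which satisfies Eq.~\eqref{eq:scan} for a large constant $C$.

More memory cannot improve this order. Suppose that $K^2\le\varepsilon K_1/(1+R^2)$. Then Eq.~\eqref{eq:psi} gives $y:=\E_Q\Lambda_S^2\le N^\varepsilon$. If $\cT'$ is an independent copy of $\cT$, then for each $S$,
\[
\E_Q\mathcal L_{0,0}(S)^2=\E\,y^{|\cT\cap\cT'|}
=\sum_J(y-1)^{|J|}\Pr(J\subseteq\cT)^2\le(1+y\delta^2)^L\le\exp(N^{-\varepsilon}).
\]
The two laws of the full data are thus at total variation distance $o(1)$. This proves (iv).

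\subsection{Windows with Summation and Thresholding}

In case (ii), let $K=2$ and $n=\lfloor N^{-\varepsilon/2}T^2/L\rfloor$. Take $n$ disjoint windows of length $B=\lfloor L/n\rfloor$, so that $B\delta^2\ge N^{\varepsilon/2}/2$. Divide the node pairs into $n$ groups of size at most $\lceil N^2/n\rceil$. During the $i$th window, sum the entries of each pair in the $i$th group. Report a community if any sum exceeds
\[
Bp+B\delta(\rho-p)/4 .
\]
This is the filter of \cite{TCM}, applied to one part of the network at a time. It uses $O((1+N^2/n)\log N)$ bits, which is at most $M$ for large $N$.

With probability $1-o(1)$, the window assigned to the planted pair contains at least $B\delta/2$ active layers. Hoeffding's inequality bounds the probability of then missing that pair, or of falsely reporting any given pair, by
\[
\exp\big(-B\delta^2(\rho-p)^2/8\big)\le\exp\big(-N^{\varepsilon/2-o(1)}\big).
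\]
A union bound proves (ii) and completes the proof of Theorem~\ref{thm:phase}. \qed

\section{Discussion}\label{sec:disc}

We have studied how persistent a small community must be to benefit from layer aggregation, when the aggregation rule is restricted only by its memory and number of passes. Under the assumptions of Theorem~\ref{thm:phase}, and up to margins $N^{\pm\varepsilon}$, the conclusions are these.
\begin{itemize}
\item The scale $T=\sqrt L$, found in \cite{TCM} for summation, governs every method whose memory is comparable to one weighted network. Above it, the best resolution is two nodes. Below it, the best resolution is asymptotically that of a single layer.
\item Above this scale, windowed summation with thresholding achieves the best possible resolution, using essentially the least memory that permits any improvement on a single layer.
\item Below this scale, improving the resolution by more than a constant factor requires the memory of about $L/T$ raw layers. Storing that many layers already attains the order of the limit for the full data.
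\end{itemize}

Several restrictions should be kept in mind. Our limits are information-theoretic, and the tests on raw windows use exhaustive search. The lower bounds apply to spectral methods, but they do not show that the larger spectral limits of \cite{TCM} are optimal among efficient methods. The active layers are scattered at random, so the barrier does not apply to a community that occupies consecutive layers. The constant in Theorem~\ref{thm:barrier} depends on the number of passes, and we have not determined the leading constants in cases (iii) and (iv) or the behavior within the margins.

It would be valuable to extend the phase diagram to layers with polynomially small or unequal densities, and to faint communities whose size is an arbitrary power of $N$. Theorem~\ref{thm:barrier} reaches only small powers. The argument that removes passes uses nothing about networks beyond Eq.~\eqref{eq:key}, so an estimate of that form would give a memory barrier for other rare anomalies as well.

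\end{document}
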